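# A Helly theorem for closedness-type regularity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many proper convex lower semicontinuous functions on a separated locally convex space, whose sum is quasi-continuous and has a domain of finite codimension $c$. On $\mathbb R^d$ this only requires the sum to be proper, and $c\le d$. We show that the closure in the Moreau-Rockafellar formula can be confined to weighted groups of at most $c+1$ summands. We deduce that the epigraphs of the conjugates have a closed sum whenever all subsums of at most $c+1$ terms are closed. The number $c+1$ is optimal. Under the same quasi-continuity assumption it also governs the stable zero duality gap, the subdifferential sum formula at a point, and the two regularity conditions of Boţ, Grad and Wanka for sums of composed functions. In $\mathbb R^d$, a finite sum of closed convex sets is closed if all subsums of at most $d$ terms are closed, and a finite sum of maximal monotone operators is maximal if all subsums of at most $d+1$ terms are maximal.

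**Keywords:** Moreau-Rockafellar formula, closedness-type regularity conditions, Helly's theorem, composed convex functions, Minkowski sums, maximal monotone operators

**AMS Subject Classification:** 90C25; 49N15; 52A35; 47H05

## 1. Introduction

Boţ, Grad and Wanka [3] gave two Moreau-Rockafellar formulae for the conjugate of $f+g\circ h$. They characterized the corresponding stable strong duality statements by the closedness of certain sets, as had been done for sums in [4, 5]. Such conditions cannot be weakened, but they involve all the data at once. In this paper we ask how many summands it takes to make one of them fail.

We prove that, for a quasi-continuous sum whose domain has codimension $c$, every failure already occurs for at most $c+1$ of the summands. The total number of summands is irrelevant. For $c=0$ this is the classical Moreau-Rockafellar theorem for a sum with a point of continuity. On $\mathbb R^d$ every proper convex function is quasi-continuous, and we obtain a Helly theorem with the number $d+1$. We also prove versions for the two regularity conditions in [3], for Minkowski sums and for maximal monotone operators.

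For finitely many constraints, maxima or cones in $\mathbb R^d$, reductions to small subfamilies follow from the theorems of Helly and Carathéodory (see Levin [11]), because all but a few members can be discarded. This reasoning does not apply to a general sum, to which every term contributes. Moreover, closedness of a sum is preserved neither by adding nor by removing terms. We therefore keep all the summands and distribute fractions of them among small overlapping groups, chosen so that the group sums satisfy an interiority condition. We then show that the fractions do not affect closedness.

The earlier criteria known to us treat the family as a whole. These include the relative interior, recession and polyhedrality conditions in [14], the conic conditions in [12], the zero duality gap conditions in [1] and the conditions for compositions in [6, 17]. Facial reduction [2], recently developed for two convex functions by Scott [15], gives formulae without regularity conditions, but in terms of restrictions of the given functions. We borrow this idea of restricting in Proposition 3.5. To our knowledge, no Helly-type theorem was known for the closedness of sums of general convex sets or for the maximality of sums of monotone operators.

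## 2. Preliminaries

Let $X$ be a real separated locally convex space, and let its dual $X^*$ carry the weak* topology. We use the usual notation for domains, epigraphs, conjugates and subdifferentials. The indicator and support functions of a set $U$ are $\delta_U$ and $\sigma_U$, and $\operatorname{cone}(U)=\bigcup_{t>0}tU$. For a nonempty convex set $D$, we write $\operatorname{codim}(D)$ for the codimension of its affine hull and
$$\operatorname{icr}(D)=\{x\in D:\operatorname{cone}(D-x)\text{ is a linear subspace}\}.$$
Throughout, $I=\{1,\dots,n\}$. Given sets $D_i$, $i\in I$, we put $D_J=\bigcap_{j\in J}D_j$.

We identify $(x^*,r)\in X^*\times\mathbb R$ with the function $\langle x^*,\cdot\rangle-r$. Thus $\operatorname{epi}(\varphi^*)$ is the set of continuous affine minorants of $\varphi$. Let $\Lambda(X)$ be the class of proper convex functions having such a minorant. It contains all proper convex lower semicontinuous functions and, for $X=\mathbb R^d$, all proper convex functions.

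The *Moreau-Rockafellar theorem* [18, Theorem 2.8.7] says that finitely many proper convex functions satisfy $\operatorname{epi}((\sum_j\varphi_j)^*)=\sum_j\operatorname{epi}(\varphi_j^*)$ if all but at most one are continuous at a common point of their domains. For proper convex lower semicontinuous functions with a proper sum, one always has the *Moreau-Rockafellar formula* (see [3, Corollary 4.3])
$$\operatorname{epi}\Big(\Big(\sum_j\varphi_j\Big)^*\Big)=\operatorname{cl}\Big(\sum_j\operatorname{epi}(\varphi_j^*)\Big).\tag{1}$$

To treat three calculus rules together, we let $M(\varphi)$ denote one of the convex sets
$$\operatorname{epi}(\varphi^*),\qquad \operatorname{epi}(\varphi^*)+\{0\}\times(0,+\infty),\qquad \partial\varphi(x).$$
In the third case $x$ is a fixed point in the domains of all functions concerned. Statements involving $M$ hold for each choice separately. Note that $M(\lambda\varphi)=\lambda M(\varphi)$ for $\lambda>0$. For nonempty $J\subseteq I$ consider
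$$(E_J)\qquad M\Big(\sum_{j\in J}\varphi_j\Big)=\sum_{j\in J}M(\varphi_j).$$
For the first choice, $(E_J)$ is the stable strong duality statement
$$\Big(\sum_{j\in J}\varphi_j\Big)^*(x^*)=\min\Big\{\sum_{j\in J}\varphi_j^*(x_j^*):\sum_{j\in J}x_j^*=x^*\Big\}\quad\forall x^*\in X^*.\tag{2}$$
Under the hypotheses of (1), this is equivalent to the closedness of $\sum_{j\in J}\operatorname{epi}(\varphi_j^*)$. For the second choice, $(E_J)$ is (2) with an infimum, that is, the stable zero duality gap. For the third it is the subdifferential sum formula at $x$.

Following Joly and Laurent [9], a proper convex function $\varphi$ is *quasi-continuous* if $\operatorname{aff}(\operatorname{dom}\varphi)$ is closed and of finite codimension, and $\varphi$ is bounded above on a nonempty relatively open subset of it. Then $\operatorname{icr}(\operatorname{dom}\varphi)$ is the nonempty relative interior of the domain, and the restriction of $\varphi$ to the affine hull is continuous there. On a Banach space, a proper convex lower semicontinuous function is quasi-continuous as soon as $\operatorname{cone}(\operatorname{dom}\varphi-x_0)$ is a closed subspace of finite codimension for some $x_0$.

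The next two facts are essentially known (cf. [9, 18]). We prove them for completeness.

**Lemma 2.1:** *Let $\varphi$ be quasi-continuous and $\psi$ proper and convex. If $\psi\le\alpha\varphi+a$ for some $\alpha>0$ and some continuous affine function $a$, then $\psi$ is quasi-continuous.*

**Proof:** After a translation, $\psi$ is bounded above on a neighbourhood $N$ of $0$ in the subspace $V=\operatorname{aff}(\operatorname{dom}\varphi)$. Choose $e_1,\dots,e_s\in\operatorname{dom}\psi$ forming a basis of $W=\operatorname{aff}(\operatorname{dom}\psi)$ modulo $V$. Then $W$ is closed and is the topological direct sum of $V$ and the span of these vectors. Hence $\operatorname{co}(N\cup\{e_1,\dots,e_s\})$ has interior points in $W$, and $\psi$ is bounded above on this set. □

**Remark 1:** Let $\varphi_i\in\Lambda(X)$, $i\in I$, have a quasi-continuous sum $F$. Then $\delta_U+\sum_{j\in J}\lambda_j\varphi_j$ is quasi-continuous for all $J\subseteq I$, all $\lambda_j>0$ and all convex $U\supseteq\operatorname{dom}F$. Indeed, after subtracting affine minorants we may assume that every $\varphi_i$ is nonnegative, and then this function lies below a multiple of $F$.

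**Lemma 2.2:** *If $\psi_1,\dots,\psi_m$ are quasi-continuous and $\bigcap_k\operatorname{icr}(\operatorname{dom}\psi_k)\ne\emptyset$, then $M(\sum_k\psi_k)=\sum_kM(\psi_k)$.*

**Proof:** Only "$\subseteq$" needs proof, and we begin with the first choice of $M$. Assume that the common point is $0$. Put $V_k=\operatorname{aff}(\operatorname{dom}\psi_k)$ and $V=\bigcap_kV_k$, and let $a\le\sum_k\psi_k$ be continuous and affine.

The Moreau-Rockafellar theorem in $V$ gives continuous affine functions $a_k\le\psi_k|_V$ with sum $a|_V$. Applied in $V_k$ to $\psi_k$ and $\delta_V$, it shows that $a_k$ extends to a continuous affine minorant of $\psi_k|_{V_k}$. Any further continuous affine extension to $X$, again denoted by $a_k$, belongs to $\operatorname{epi}(\psi_k^*)$.

Since the $V_k$ are closed and of finite codimension,
$$a-\sum_ka_k\in V^\perp=\sum_kV_k^\perp.$$
Adding an element of $V_k^\perp$ to $a_k$ leaves it in $\operatorname{epi}(\psi_k^*)$, so $a\in\sum_k\operatorname{epi}(\psi_k^*)$.

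The second choice of $M$ follows by adding $\{0\}\times(0,+\infty)$. For the third, if $a$ equals $\sum_k\psi_k$ at $x$, then each minorant in the decomposition of $a$ equals the corresponding $\psi_k$ at $x$. □

## 3. Helly-type results for sums and for composed functions

We first construct the groups.

**Lemma 3.1:** *Let $D_i\subseteq X$, $i\in I$, be convex sets, let $x_0\in\operatorname{icr}(D_I)$, and suppose that $c=\operatorname{codim}(D_I)$ is finite. Then every $i\in I$ belongs to a set $J\subseteq I$ such that*
$$x_0\in\operatorname{icr}(D_J)\qquad\text{and}\qquad|J|\le\operatorname{codim}(D_J)+1\le c+1.$$

**Proof:** The convex cones $K_j=\operatorname{cone}(D_j-x_0)$ satisfy $K_J=\operatorname{cone}(D_J-x_0)$. Each of them is invariant under addition of the subspace $K_I$. Passing to the quotient by $K_I$, we may suppose that they lie in $\mathbb R^c$ and that $K_I=\{0\}$. Then $\operatorname{codim}(D_J)=c-\dim K_J$. We put $K_\emptyset=\mathbb R^c$.

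Choose a set $J\ni i$ of largest cardinality satisfying
$$|J|\le c-\dim K_J+1.\tag{3}$$
This is possible because $\{i\}$ satisfies (3). We must show that $K_J$ is a subspace.

Suppose it is not, and let $O$ be its relative interior. Then $0\notin O$, $O+K_J\subseteq O$, and $tO=O$ for $t>0$. Since $O\cap K_I=\emptyset$, there is an inclusion-minimal $N\subseteq I$ with
$$O\cap K_N=\emptyset.\tag{4}$$
The set $N$ is nonempty and disjoint from $J$. By minimality, for each $l\in N$ we can choose $y_l\in O\cap K_{N\setminus\{l\}}$.

We claim that the $y_l$ are linearly independent modulo the subspace $K_{J\cup N}-K_{J\cup N}$. Otherwise there are real numbers $\alpha_l$, not all zero, and $z,z'\in K_{J\cup N}$ such that
$$y:=z+\sum_{\alpha_l>0}\alpha_ly_l=z'+\sum_{\alpha_l<0}|\alpha_l|y_l.$$
For each $l\in N$, one of these expressions does not involve $y_l$, and all its terms lie in $K_l$. Thus $y\in K_N$. At least one of the two sums is nonempty, so $y\in O+K_J\subseteq O$. This contradicts (4) and proves the claim.

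All the $y_l$ lie in $K_J$, so $\dim K_J\ge\dim K_{J\cup N}+|N|$. Consequently $J\cup N$ also satisfies (3), contrary to the choice of $J$. □

**Remark 1:** For closed half-spaces through $x_0$, this is the known fact that a finite set which positively spans a subspace is a union of minimal positively dependent sets (cf. [7]). Splitting a linear relation according to signs is Radon's device [13]. The lemma does not ask for one subfamily that determines the affine hull of $D_I$. Such a subfamily may need $2c$ members (cf. [10]).

Up to Corollary 3.7, **we assume that $\varphi_i\in\Lambda(X)$ for $i\in I$ and that $F=\sum_{i\in I}\varphi_i$ is quasi-continuous.** We put $D_i=\operatorname{dom}\varphi_i$ and $c=\operatorname{codim}(\operatorname{dom}F)$. The next formula needs no further condition.

**Theorem 3.2:** *There are sets $J_1,\dots,J_n\subseteq I$, depending only on the domains, with $k\in J_k$ and $|J_k|\le c+1$, such that*
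$$M(F)=\sum_{k=1}^nM\Big(\sum_{j\in J_k}\frac1{m_j}\varphi_j\Big),\qquad\text{where }m_j=|\{k:j\in J_k\}|.\tag{5}$$

**Proof:** Fix $x_0\in\operatorname{icr}(D_I)$, and let $J_k$ be given by Lemma 3.1 for the index $k$. The functions $G_k=\sum_{j\in J_k}\varphi_j/m_j$ have sum $F$ and are quasi-continuous by Remark 1 of Section 2. Moreover, $x_0\in\operatorname{icr}(D_{J_k})=\operatorname{icr}(\operatorname{dom}G_k)$ for every $k$. Lemma 2.2 gives (5). □

Applying (1) to each group confines the closure to at most $c+1$ functions at a time.

**Corollary 3.3:** *If the $\varphi_i$ are also lower semicontinuous, then*
$$\operatorname{epi}(F^*)=\sum_{k=1}^n\operatorname{cl}\Big(\sum_{j\in J_k}\frac1{m_j}\operatorname{epi}(\varphi_j^*)\Big).$$

The overlaps between the groups have introduced weights. We remove them by an algebraic argument.

**Lemma 3.4:** *Let $A_j\subseteq B_j$ be finitely many convex subsets of a real vector space. If $\sum_jA_j=\sum_jB_j$, then $\sum_j\lambda_jA_j=\sum_j\lambda_jB_j$ for all $\lambda_j>0$.*

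**Proof:** If some $B_j$ is empty, both sides are empty. Otherwise all the $A_j$ are nonempty. Put $\varepsilon=\min_j\lambda_j$ and, for $k=0,1,\dots$, let
$$t_j^k=\min\{k\varepsilon,\lambda_j\},\qquad S_k=\sum_j\big(t_j^kA_j+(\lambda_j-t_j^k)B_j\big).$$
Fix $k$. We have $s_j:=t_j^{k+1}-t_j^k\in[0,\varepsilon]$ and $t_j^{k+1}\ge\varepsilon$. Set
$$R=\sum_j\big((t_j^{k+1}-\varepsilon)A_j+(\lambda_j-t_j^{k+1})B_j\big).$$
Since $\alpha A+\beta A=(\alpha+\beta)A$ for convex $A$ and $\alpha,\beta\ge0$,
$$S_{k+1}=R+\varepsilon\sum_jA_j,\qquad S_k=R+\sum_j\big((\varepsilon-s_j)A_j+s_jB_j\big).$$
The last sum lies between the equal sets $\varepsilon\sum_jA_j$ and $\varepsilon\sum_jB_j$. Hence $S_k=S_{k+1}$. Finally, $S_0=\sum_j\lambda_jB_j$, while $S_k=\sum_j\lambda_jA_j$ for large $k$. □

**Proposition 3.5:** *Let $J\subseteq I$ be nonempty, and let $A_j\subseteq M(\varphi_j+\delta_{D_J})$, $j\in J$, be convex sets with $M(\sum_{j\in J}\varphi_j)=\sum_{j\in J}A_j$. Then*
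$$M\Big(\sum_{j\in J}\lambda_j\varphi_j\Big)=\sum_{j\in J}\lambda_jA_j\qquad\text{for all }\lambda_j>0.$$
*In particular, $(E_J)$ is unaffected by multiplying the functions by positive numbers.*

**Proof:** Put $B_j=M(\varphi_j+\delta_{D_J})$. The functions $\varphi_j+\delta_{D_J}$ are quasi-continuous and have the same domain. Lemma 2.2 therefore gives $M(\sum_j\lambda_j\varphi_j)=\sum_j\lambda_jB_j$ for all positive weights. Unit weights show that $\sum_jA_j=\sum_jB_j$, and Lemma 3.4 applies. For the last assertion take $A_j=M(\varphi_j)$. □

We arrive at the main result.

**Theorem 3.6:** *The following statements are equivalent.*

(a) *$(E_J)$ holds for every $J\subseteq I$ with $1\le|J|\le c+1$.*

(b) *$M(\sum_{j\in J}\lambda_j\varphi_j)=\sum_{j\in J}\lambda_jM(\varphi_j)$ for every nonempty $J\subseteq I$ and all $\lambda_j>0$.*

*Moreover, $(E_I)$ holds as soon as $(E_J)$ holds for the $n$ sets $J_1,\dots,J_n$ of Theorem 3.2.*

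**Proof:** If $(E_{J_k})$ holds for every $k$, then Theorem 3.2, Proposition 3.5 and the convexity of the sets $M(\varphi_j)$ give
$$M(F)=\sum_{k=1}^n\sum_{j\in J_k}\frac1{m_j}M(\varphi_j)=\sum_{j\in I}M(\varphi_j).$$
This proves the last assertion.

Now assume (a). Every nonempty subfamily has a quasi-continuous sum whose domain has codimension at most $c$. The argument just given yields $(E_J)$ for that subfamily, and Proposition 3.5 yields (b). The converse is immediate. □

**Corollary 3.7:** *Let the $\varphi_i$ also be lower semicontinuous. If $\sum_{j\in J}\operatorname{epi}(\varphi_j^*)$ is closed whenever $1\le|J|\le c+1$, then $\sum_{i\in I}\operatorname{epi}(\varphi_i^*)$ is closed. In particular, for proper convex lower semicontinuous functions on $\mathbb R^d$ whose domains have a common point, it suffices to check the subsums of at most $d+1$ terms.*

We turn to the setting of [3]. Let $f$ be proper, convex and lower semicontinuous on $X$. Let $Y$ be a separated locally convex space ordered by a closed convex cone $C$, with a greatest element $\infty_Y$ adjoined. Let $g$ be proper, convex, lower semicontinuous and $C$-increasing, with $g(\infty_Y)=+\infty$.

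The map $h:X\to Y\cup\{\infty_Y\}$ is taken proper, $C$-convex and star $C$-lower semicontinuous. The last property means that, for every $y^*$ in the dual cone $C^*$, the function $(y^*h)=\langle y^*,h(\cdot)\rangle$, extended by $+\infty$ outside $\operatorname{dom}h$, is lower semicontinuous. Recall that $\operatorname{dom}g^*\subseteq C^*$. The two conditions of [3] are
$$(RC_1)\qquad\bigcup_{y^*\in\operatorname{dom}g^*}\big((0,g^*(y^*))+\operatorname{epi}((f+(y^*h))^*)\big)\ \text{ is closed},$$
$$(RC_2)\qquad\operatorname{epi}(f^*)+\bigcup_{y^*\in\operatorname{dom}g^*}\big((0,g^*(y^*))+\operatorname{epi}((y^*h)^*)\big)\ \text{ is closed}.$$
If $f+g\circ h$ is proper, both sets have closure $\operatorname{epi}((f+g\circ h)^*)$ [3, Corollaries 3.2 and 3.6].

Suppose that such data $(Y_i,C_i,g_i,h_i)$ are given for each $i\in I$. For nonempty $J\subseteq I$, take the product space and product cone, and put $g_J(y)=\sum_{j\in J}g_j(y_j)$ and $h_J=(h_j)_{j\in J}$, with domain $\bigcap_{j\in J}\operatorname{dom}h_j$. Then
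$$F_J:=f+g_J\circ h_J=f+\sum_{j\in J}g_j\circ h_j.$$

**Theorem 3.8:** *Let $F_I$ be quasi-continuous and $c=\operatorname{codim}(\operatorname{dom}F_I)$. If $(f,g_J,h_J)$ satisfies $(RC_1)$ whenever $1\le|J|\le c+1$, then $(f,g_I,h_I)$ satisfies $(RC_1)$. The same is true for $(RC_2)$.*

**Proof:** Let $\mathcal F=\{f\}$ in the case of $(RC_1)$, and $\mathcal F=\operatorname{epi}(f^*)$ in the case of $(RC_2)$. In both cases $\mathcal F$ is a convex set of convex minorants of $f$, all having the same domain $U_0$. For $b=(y^*,r)\in\operatorname{epi}(g_j^*)$ write $b\circ h_j=(y^*h_j)-r$. This is a proper convex lower semicontinuous minorant of $g_j\circ h_j$, so $g_j\circ h_j\in\Lambda(X)$.

By the quoted corollaries, the regularity condition for $J$ holds exactly when every $a\in\operatorname{epi}(F_J^*)$ satisfies
$$a\le p+\sum_{j\in J}b_j\circ h_j\quad\text{for some }p\in\mathcal F\text{ and }b_j\in\operatorname{epi}(g_j^*).\tag{6}$$

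We first show that this property persists under positive weights. Suppose it holds for $J$. Put $U=U_0\cap\operatorname{dom}h_J$, which contains $D=\operatorname{dom}F_J$. Let $A_0$ be the set of continuous affine functions lying on $U$ below some $p\in\mathcal F$. For $j\in J$, let $A_j$ be the set of those lying on $U$ below some $b\circ h_j$ with $b\in\operatorname{epi}(g_j^*)$. These are convex sets of minorants of $f+\delta_D$ and $g_j\circ h_j+\delta_D$, respectively.

The functions $p+\delta_U$ and $b_j\circ h_j+\delta_U$ all have domain $U$. They are quasi-continuous by Lemma 2.1 and the remark following it. Applying Lemma 2.2 to (6), we obtain
$$\operatorname{epi}(F_J^*)=A_0+\sum_{j\in J}A_j,$$
where "$\supseteq$" follows from $D\subseteq U$. Now apply Proposition 3.5 to $f$ and the functions $g_j\circ h_j$. For all $\alpha,\lambda_j>0$, it shows that every continuous affine minorant $a$ of $\alpha f+\sum_{j\in J}\lambda_jg_j\circ h_j$ satisfies
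$$a\le\alpha p+\sum_{j\in J}\lambda_j\,b_j\circ h_j\quad\text{for some }p\in\mathcal F\text{ and }b_j\in\operatorname{epi}(g_j^*).\tag{7}$$
The inequality is obtained on $U$, and outside $U$ its right-hand side is $+\infty$.

Next apply Theorem 3.2 to $\varphi_i=f/n+g_i\circ h_i$. The group sums have the form
$$G_k=\alpha_kf+\sum_{j\in J_k}\frac1{m_j}\,g_j\circ h_j,\qquad\alpha_k>0,\quad\sum_k\alpha_k=1.$$
Every $a\in\operatorname{epi}(F_I^*)$ is a sum of elements $a_k\in\operatorname{epi}(G_k^*)$. Since $|J_k|\le c+1$, (7) provides $p_k$ and $b_{jk}$ for each $a_k$. Adding the resulting inequalities gives (6) for $I$, with
$$p=\sum_k\alpha_kp_k\in\mathcal F,\qquad b_j=\frac1{m_j}\sum_{k:\,j\in J_k}b_{jk}\in\operatorname{epi}(g_j^*).\qquad\square$$

**Remark 2:** The stable strong duality statements and subdifferential formulae that [3] derives from $(RC_1)$ and $(RC_2)$ can thus be established for a quasi-continuous $F_I$ by examining problems with at most $c+1$ composed terms. No restriction is placed on the dimensions of the spaces $Y_i$ or on the interiors of the cones $C_i$.

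## 4. Special cases

### 4.1. *Finite outer functions*

Theorem 3.6 also applies when the outer function couples the components, as in a maximum. Let $h_1,\dots,h_n\in\Lambda(X)$ have a quasi-continuous sum whose domain has codimension $c$. Put $h=(h_1,\dots,h_n)$ on this domain and, as in [3], let $0h_i=\delta_{\operatorname{dom}h_i}$.

**Theorem 4.1:** *Suppose that (2) holds for the functions $\lambda_jh_j$, $j\in J$, whenever $1\le|J|\le c+1$ and $\lambda\in\{0,1\}^J$. Then, for every convex $\mathbb R^n_+$-increasing $g:\mathbb R^n\to\mathbb R$ and every $x^*\in X^*$,*
$$(g\circ h)^*(x^*)=\min\Big\{g^*(\lambda)+\sum_{i\in I}(\lambda_ih_i)^*(x_i^*):\lambda\in\mathbb R^n_+,\ \sum_{i\in I}x_i^*=x^*\Big\}.$$

**Proof:** Since $g$ is continuous, [18, Theorem 2.8.10] gives
$$(g\circ h)^*(x^*)=\min_{\lambda\in\mathbb R^n_+}\Big\{g^*(\lambda)+\Big(\sum_i\lambda_ih_i\Big)^*(x^*)\Big\}.$$
For fixed $\lambda$, take $\varphi_i=h_i$ if $\lambda_i>0$ and $\varphi_i=0h_i$ otherwise. Their sum is quasi-continuous and has domain $\operatorname{dom}h$. Theorem 3.6(b) splits the last conjugate as required. □

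### 4.2. *Minkowski sums*

The lineality space of a nonempty closed convex set $B\subseteq\mathbb R^d$ is $\{v:B+\mathbb Rv=B\}$.

**Theorem 4.2:** *Let $A_1,\dots,A_n\subseteq\mathbb R^d$ be nonempty closed convex sets, and let $c$ be the dimension of the lineality space of $\operatorname{cl}(A_1+\dots+A_n)$. If all subsums of at most $\min\{c+1,d\}$ terms are closed, then $A_1+\dots+A_n$ is closed.*

**Proof:** Put $B=\operatorname{cl}(\sum_iA_i)$. If $c=d$, the sum is a dense convex subset of $\mathbb R^d$ and hence equals $\mathbb R^d$.

If $c<d$, take $\varphi_i=\sigma_{A_i}$. Then $\operatorname{epi}(\varphi_i^*)=A_i\times\mathbb R_+$ and $\sum_i\varphi_i=\sigma_B$. The domain of $\sigma_B$ contains $0$, and its orthogonal complement is the lineality space of $B$. It therefore has codimension $c$, and Corollary 3.7 applies. □

For example, finitely many closed convex sets in the plane have a closed sum whenever every two of them do.

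## 5. The sum of finitely many maximal monotone operators

In this section $X$ is a reflexive Banach space, and $N_U$ denotes the normal cone operator of a closed convex set $U$. For a monotone operator $T:X\rightrightarrows X^*$, let $P(T)$ be the set of $x\in X$ for which some $x^*\in X^*$ satisfies
$$\sup\{\langle y^*,x-y\rangle+\langle x^*,y\rangle:y\in X,\ y^*\in Ty\}<+\infty.$$
This is the projection onto $X$ of the domain of the Fitzpatrick function. It is convex and contains $\operatorname{dom}T$. Adding the defining inequalities shows that
$$\bigcap_jP(T_j)\subseteq P\Big(\sum_j\lambda_jT_j\Big)\qquad\text{for }\lambda_j>0.\tag{8}$$
If $T$ is maximal monotone and $V$ is a closed subspace, then
$$\operatorname{dom}T\subseteq x_0+V\quad\Longrightarrow\quad P(T)\subseteq x_0+V,\tag{9}$$
because maximality gives $Ty+V^\perp=Ty$ for every $y$.

We use the following theorem of Simons and Zălinescu [16]: *if $S$ and $T$ are maximal monotone on a reflexive Banach space and $\operatorname{cone}(P(S)-P(T))$ is a closed subspace, then $S+T$ is maximal monotone.* It yields a counterpart of Lemma 2.2.

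**Lemma 5.1:** *Let $S_1,\dots,S_m$ be maximal monotone, let $V_1,\dots,V_m$ be closed subspaces of finite codimension, and let $x_0\in X$. If $\operatorname{dom}S_k\subseteq x_0+V_k$ and $V_k\subseteq\operatorname{cone}(P(S_k)-x_0)$ for all $k$, then $\sum_kS_k$ is maximal monotone.*

**Proof:** By (9), $\operatorname{cone}(P(S_k)-x_0)=V_k$. Let $S$ be the product operator on $X^m$ and $\Delta$ the diagonal. Then $P(S)=\prod_kP(S_k)$ and $P(N_\Delta)=\Delta$, so
$$\operatorname{cone}(P(S)-P(N_\Delta))=\prod_kV_k+\Delta.$$
This subspace is closed, since it contains a closed subspace of finite codimension. Thus $S+N_\Delta$ is maximal monotone.

If $(x,x^*)$ is monotonically related to $\sum_kS_k$, then $((x,\dots,x),(x^*,0,\dots,0))$ is monotonically related to $S+N_\Delta$. It therefore belongs to its graph, which means that $x^*\in\sum_kS_kx$. □

**Theorem 5.2:** *Let $T_1,\dots,T_n$ be maximal monotone on the reflexive Banach space $X$, and put $D_i=\operatorname{co}(\operatorname{dom}T_i)$. Suppose that, for some $x_0\in D_I$, the set $\operatorname{cone}(D_I-x_0)$ is a closed subspace of finite codimension $c$. If all subsums of at most $c+1$ operators are maximal monotone, then $\sum_{i\in I}\lambda_iT_i$ is maximal monotone for all $\lambda_i>0$.*

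**Proof:** Choose $J_k\ni k$ by Lemma 3.1 and define $m_j$ as in (5). Each $V_k=\operatorname{cone}(D_{J_k}-x_0)$ is a subspace containing $\operatorname{cone}(D_I-x_0)$, so it is closed and of finite codimension.

Fix $k$, and write $J=J_k$, $V=V_k$ and $S=\sum_{j\in J}T_j$. The operator $S$ is maximal by hypothesis, and $\operatorname{dom}S\subseteq D_J\subseteq P(S)$ by (8). For $x\in\operatorname{icr}(D_J)$, (9) gives $\operatorname{cone}(P(S)-x)=V$. Hence $S+N_{\{x\}}$ is maximal, so its graph is nonempty. This proves that
$$\operatorname{icr}(D_J)\subseteq\operatorname{dom}S.$$

For $j\in J$, let $\widehat T_j$ be a maximal monotone extension of $T_j+N_{x_0+V}$. The set $\widehat T_jx_0$ contains a translate of $V^\perp$, so monotonicity forces $\operatorname{dom}\widehat T_j\subseteq x_0+V$. This domain contains $\operatorname{icr}(D_J)$, and $\operatorname{cone}(\operatorname{icr}(D_J)-x_0)=V$. By Lemma 5.1, $\sum_{j\in J}\mu_j\widehat T_j$ is maximal monotone for all $\mu_j>0$.

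The monotone operator $\sum_{j\in J}\widehat T_j$ extends $S$, so it equals $S$. For $x\in x_0+V$ we can therefore apply Lemma 3.4 to the convex sets $T_jx\subseteq\widehat T_jx$ and obtain
$$\sum_{j\in J}\mu_jT_jx=\sum_{j\in J}\mu_j\widehat T_jx.$$
Outside $x_0+V$ both sides are empty.

It follows that each $S_k=\sum_{j\in J_k}(\lambda_j/m_j)T_j$ is maximal monotone. Since $\operatorname{dom}S_k\subseteq D_{J_k}\subseteq P(S_k)$, Lemma 5.1 shows that $\sum_kS_k$ is maximal monotone. As the $T_i$ have convex values, this sum equals $\sum_i\lambda_iT_i$. □

**Corollary 5.3:** *Let $T_1,\dots,T_n$ be maximal monotone on $\mathbb R^d$. Their sum is maximal monotone in each of the following cases.*

(a) *All subsums of at most $d+1$ operators are maximal monotone.*

(b) *The domains have a common point, and all subsums of at most $d$ operators are maximal monotone.*

**Proof:** (a) Any $d+1$ or fewer of the sets $D_i$ intersect, so $D_I\ne\emptyset$ by Helly's theorem. Apply Theorem 5.2 at a relative interior point of $D_I$.

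(b) If $\operatorname{codim}(D_I)<d$, apply Theorem 5.2. Otherwise $D_I=\{x_0\}$, where $x_0$ lies in every domain, and it suffices to prove that $\sum_iT_ix_0=\mathbb R^d$.

If this fails, there is $v\ne0$ such that $\langle v,\cdot\rangle$ is bounded above on this convex set, and hence on each $T_ix_0$. The half-space $\{x:\langle v,x-x_0\rangle>0\}$ misses $D_I$. By Helly's theorem it misses $D_J$ for some $J$ with $1\le|J|\le d$. Put $S=\sum_{j\in J}T_j$. For $x^*\in Sx_0$ and $t>0$, the pair $(x_0,x^*+tv)$ is then monotonically related to $S$. Maximality gives $x^*+tv\in Sx_0$, which contradicts the upper bound as $t\to+\infty$. □

## 6. Discussion and an open problem

The following examples show that the bounds $c+1$, $d$ and $d+1$ cannot be lowered.

**Example 6.1** Let $c\ge1$, let $u_1,\dots,u_c,v\in X^*$ be linearly independent, and put $u_0=-(u_1+\dots+u_c)$. Consider the closed convex sets
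$$A_0=\{-su_0-tv:s,t>0,\ st\ge1\},\qquad A_i=-\mathbb R_+u_i\quad(1\le i\le c),$$
and their support functions $\varphi_0,\dots,\varphi_c$ on $X$. For $i\ge1$, $\varphi_i$ is the indicator function of $\{x:\langle u_i,x\rangle\ge0\}$. Also,
$$\varphi_0(x)=-2\sqrt{\langle u_0,x\rangle\langle v,x\rangle}$$
when both factors are nonnegative, and $\varphi_0(x)=+\infty$ otherwise.

Any $c$ of the $u_i$, together with $v$, are linearly independent. Hence every proper subfamily has a common point of continuity and satisfies $(E_J)$ for all three choices of $M$.

The full sum $F$ is the indicator function of
$$\{x:\langle u_1,x\rangle=\dots=\langle u_c,x\rangle=0,\ \langle v,x\rangle\ge0\}.$$
It is quasi-continuous, and its domain has codimension $c$. We have $F^*(0)=0$ and $0\in\partial F(0)$. However, $0\notin\sum_iA_i$, because every element of this sum has a negative coefficient of $v$. Since $\varphi_i^*=\delta_{A_i}$ and $\partial\varphi_i(0)=A_i$, all three formulae fail for the full family, the third at $x=0$.

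Thus $c+1$ is optimal in Theorem 3.6. Taking $X=\mathbb R^{c+1}$ shows that $d$ is optimal in Theorem 4.2 for $d\ge2$. Taking $f=0$, $Y_i=X$, $C_i=\{0\}$, $h_i=\operatorname{id}_X$ and $g_i=\varphi_i$ shows that $c+1$ is optimal for both conditions in Theorem 3.8.

**Example 6.2** On $\mathbb R^d$, take a basis $u_1,\dots,u_d$ and $u_0=-\sum_{i\ge1}u_i$. Keep the indicator functions $\varphi_1,\dots,\varphi_d$ as above, and let $\varphi_0=-\sqrt{\langle u_0,\cdot\rangle}$ on the half-space where $\langle u_0,\cdot\rangle\ge0$. Every proper subfamily has a common point of continuity. The full sum is $\delta_{\{0\}}$, but $\partial\varphi_0(0)=\emptyset$. Hence $d+1$ is optimal in Corollary 3.7 and, by passing to subdifferentials, in Corollary 5.3(a).

For Corollary 5.3(b), let $d\ge2$. Take unit vectors $u_1,\dots,u_d\in\mathbb R^{d-1}\times\{0\}$ with sum zero, any $d-1$ of which are linearly independent. Let $U_1$ be the closed ball of radius $1$ centred at $u_1$, and let $U_i=\{x:\langle u_i,x\rangle\ge0\}$ for $i\ge2$. Any $d-1$ of these sets have a common interior point, so all proper subsums of the operators $N_{U_i}$ are maximal. The full sum has domain $\{0\}$ and value $\mathbb R^{d-1}\times\{0\}$ there, so it is not maximal.

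Theorem 3.6 characterizes the validity of a formula for *all* subfamilies. For the full family alone, condition (a) is sufficient but not necessary. Indeed, any sum of nonempty subsets of $\mathbb R^d$ becomes closed when $\mathbb R^d$ is added to it.

Without an assumption on the domains, even independence of the weights can fail. On $L^2(0,+\infty)$, let $S=-d^2/dt^2$ with the Dirichlet condition, and let $T$ be multiplication by $t^{-2}$. Both operators are maximal monotone, and their domains intersect in $H_0^2(0,+\infty)$. On this domain $S+\lambda T$ is self-adjoint for $\lambda>3/4$, but not for $0<\lambda<3/4$ (see [8]). It is therefore maximal monotone in the first case and not in the second.

Finally, consider finitely many nonempty closed convex sets in $\mathbb R^d$ and the collection of index sets whose subsums are not closed. By Theorem 4.2, every inclusion-minimal member of this collection has at most $d$ elements. We do not know what other restrictions the dimension imposes.

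**Problem.** For fixed $d$, characterize the collections of subsets of $\{1,\dots,n\}$ that arise in this way.
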